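# Tracking the Optimal Gradient Sparsity from Noisy Derivative Signs: Minimax Regret Without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with gradient sparsification, the number $k$ of transmitted gradient elements trades communication against computation. Han, Wang and Leung choose $k$ online from a noisy sign of the derivative of the training time. Assuming that the best $k$ never changes, they prove an expected regret of at most $GHB\sqrt{2M}$. Here $M$ is the number of rounds, $B$ is the search range, $G$ bounds the derivative, and $1/H$ is the reliability of the sign. We remove this assumption. When the minimizers travel a total distance $P$, our algorithm has expected regret
$$O\Big(G\min\Big\{BM,\ H^2B+H^2P\ln\Big(e+\frac{BM}{H^2(B+P)}\Big)\Big\}\Big).$$
It knows none of $G,H,M,P$, and for $P=0$ its guarantee is below the earlier one for every $M$ and $H$. A lower bound matches this rate up to an absolute constant for all $M$, $P$ and $H\ge2$. For unique minimizers and each fixed $H>1$, we also determine the exact leading constant of the minimax regret.

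**Index Terms:** Dynamic regret, federated learning, gradient sparsification, noisy binary search, online learning

## I. Introduction

Clients in federated learning (FL) can save bandwidth by sending only $k$ elements of each gradient. A small $k$ makes a round cheap, while a large $k$ makes it productive. The best compromise depends on the network, the data and the model, so it has to be learned during training.

Han, Wang and Leung [1] formulate this task as online learning with convex costs, in which the learner sees only an estimated sign of the derivative. Their main result [1, Theorem 2] is
$$\mathbb E[R(M)]\le GHB\sqrt{2M}.\tag{1}$$
It requires all rounds to have the same minimizers [1, Assumption 2(c)]. This is restrictive, because bandwidth varies over time and so does the benefit of an accurate gradient.

For a fixed, unique minimizer, recent work of Sakaue [2] gives the optimal order $GBH^2$. For minimizers that move a total distance $P$, the best bound we know of is $O(GH\sqrt{MB(B+P)})$, obtained by feeding the signs to the algorithm of [3]. It grows like $\sqrt M$ even if the minimizer moves only once.

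Two questions follow. 1) How much regret does a moving optimum cause when the signs are noisy? 2) Can that regret be attained without knowing the noise or the movement? Our contributions are as follows.

1. We give a parameter-free algorithm whose expected regret is $O(GH^2(B+P\ell))$, where $\ell$ is the logarithm in the abstract (Theorem 2). The costs may have intervals of minimizers, inside which the feedback is arbitrary. The bound also holds with high probability.
2. We prove that this rate, capped at $GBM$, is minimax optimal in all parameters for $H\ge2$ (Theorem 4). Thus adapting to $H$, $M$ and $P$ costs only a constant factor.
3. For unique minimizers and fixed $H>1$, we show that the minimax regret is asymptotic to $GHP\ln(BM/P)/\ln\frac{H+1}{H-1}$ (Theorem 5).
4. We extend the upper bound to vector decisions, with no explicit dependence on the dimension (Theorem 3).

## II. Related Work

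Locating a fixed point from noisy comparisons is the classical noisy binary search problem [4], [5]. Regret bounds for related problems with a fixed optimum appear in [6]–[8]. The closest work is Sakaue's [2], which obtains the optimal error $\Theta(\sqrt d\,H^2)$ for $d$-dimensional contextual search without knowing $H$. With $d=1$, his Theorem 1 already improves (1) to $O(GBH^2)$ for a fixed, unique minimizer, and we do not claim that case as new. His comparator is a single fixed point. His bound therefore gives no such rate for a moving optimum, or for a flat optimum with noise inside it.

Dynamic regret in terms of path length was introduced in [9], and its optimal rate for general convex losses was found in [3]. A moving target with exact comparisons is studied in [10]. Noisy search for a moving vertex of a finite graph is studied in [11], [12]. Those papers count mistakes instead of distances, and their optimal algorithms use the noise level.

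Several of our tools are borrowed.

- Our detector is a CUSUM statistic [13], analyzed as a variant of the mirror descent of Jacobsen and Cutkosky [14]. Our base learner uses the stabilization of [15].
- Playing a fixed point of a learned map follows [16].
- The weight updates are of Prod type [17], [18], and chains of combiners across time scales appear in [19].
- As in [2], we pass from a deterministic inequality to a stochastic bound by letting the error bound itself.
- The vector extension adapts the recentering idea of [20] and uses the projection reduction of [21].
- Section V uses change-of-measure arguments from quickest detection [22] and search with backtracking [23].

Two steps produce the sharp rate. We learn the projection onto the set of minimizers one threshold at a time, so that movement costs a single logarithm. We then combine learning rates in a chain whose error terms cancel, so that adaptation costs no further logarithm.

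**Roadmap:** Section III states the problem. Section IV gives the algorithm and its guarantees, and Section V shows their optimality. Section VI concludes. All theorems are proved in the appendix.

## III. Problem Formulation

Let $\mathcal K=[k_{\min},k_{\max}]$ have length $B$. In round $m$, the learner chooses $k_m\in\mathcal K$ and pays $\tau_m(k_m)$. The cost $\tau_m$ is convex and $G$-Lipschitz, and it may depend on the past and on $k_m$. Its minimizers in $\mathcal K$ form an interval $I_m=[a_m,b_m]$. The learner observes only $\hat s_m\in\{-1,0,1\}$.

**Assumption 1** (Reliability of the sign). There are $H\ge1$ and $\sigma$-fields $\mathcal F_m$, with $k_m$ and $I_m$ both $\mathcal F_m$-measurable, such that
$$\mathbb E[\hat s_m\mid\mathcal F_m]\ge \frac1H\ \text{ if }k_m>b_m,\qquad \mathbb E[\hat s_m\mid\mathcal F_m]\le-\frac1H\ \text{ if }k_m<a_m.$$
We say that the assumption holds in *history form* if $\mathcal F_m$ is the whole history before $\hat s_m$ is drawn.

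**Definition 1** (Regret and path length). Let
$$R(M):=\sum_{m=1}^M\Big(\tau_m(k_m)-\min_{\mathcal K}\tau_m\Big),\qquad P_M:=\sum_{m<M}\max\{|a_{m+1}-a_m|,\,|b_{m+1}-b_m|\}.$$
For $P\ge0$, write
$$\ell(P):=\ln\Big(e+\frac{BM}{H^2(B+P)}\Big).$$

*Remark:* In [1], the set $I_m$ does not depend on $m$, and $H_m\mathbb E[\hat s_m\mid k_1,\dots,k_m]$ equals the true sign for some $H_m\in[1,H]$. Hence Assumption 1 holds, $P_M=0$, and $R(M)$ is the regret in (1).

In the algorithms and proofs we rescale to $\mathcal K=[0,1]$, so that $B=1$. We write $x_m$ for the rescaled decision, $g_m:=\hat s_m$, and $u_m$ for the point of $I_m$ nearest to $x_m$. Then
$$R(M)\le GV,\qquad V:=\sum_{m=1}^M|x_m-u_m|.$$
Assumption 1 gives
$$\mathbb E[g_m(x_m-u_m)\mid\mathcal F_m]\ge|x_m-u_m|/H.\tag{2}$$

## IV. Online Learning to Track $k$

### A. Online Learning Procedure

*1) Scalar learners:* A scalar learner outputs $w_n\in[0,1]$ and then receives its $n$-th gain $f_n\in[-1,1]$. We use two such learners.

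The *detector* has parameters $0<\eta\le1/16$ and $Q\ge1$. Let $\Lambda_n:=1+2\ln(1+\eta^2n/Q)$ and $\hat z:=z/|z|$, with $\hat0:=0$. Starting from $z_1=0$, it sets
$$w_n=\frac{\sinh|z_n|}{\sinh\Lambda_n}\,\hat z_n,\qquad z_{n+1}=\Pi_n\big(z_n+\eta f_n-5\eta^2\hat z_n\big),\tag{3}$$
where $\Pi_n$ is the projection onto $[0,\Lambda_n]$.

The *base learner* starts from $w_1=1/2$. With $\alpha_n:=\sqrt{8n}$, it sets
$$w_n'=\Pi_{[0,1]}\Big(w_n+\frac{f_n}{\alpha_n}\Big),\qquad w_{n+1}=\frac12+\frac{\alpha_n}{\alpha_{n+1}}\Big(w_n'-\frac12\Big).\tag{4}$$

*2) Lifting to maps:* The *lifting* of a scalar learner keeps two copies of it, $(y,+)$ and $(y,-)$, for every threshold $y\in[0,1]$. Their current outputs $w^\pm(y)$ define a continuous map from $[0,1]$ to itself:
$$T(x):=x-\int_0^xw^+(y)\,dy+\int_x^1w^-(y)\,dy.\tag{5}$$
After round $m$, the copies $(y,+)$ with $y<x_m$ receive the gain $g_m$, and the copies $(y,-)$ with $y>x_m$ receive $-g_m$. The other copies, including their counters $n$, are unchanged.

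If $w^+(y)=\mathbf 1[y>b_m]$ and $w^-(y)=\mathbf 1[y<a_m]$, then $T$ is the projection onto $I_m$. So each copy has to track only one bit.

*3) Combining the maps:* For integers $i,j\ge0$, let $\eta_i:=2^{-i-4}$ and $Q_j:=2^j$. *Tracker* $(i,j)$ is the lifting of the detector with these parameters, and its map is $T^{ij}$. It is *awake* from round $\max\{\eta_i^{-2},Q_j\}$ onward. The lifted base learner runs from round 1, and its map is $T^{\rm base}$.

**Algorithm 1: Online learning to track $k$**

Initialize $W^i=1$ and $W^{ij}=2^{-j-4}$. In each round $m=1,2,\dots$:

1. Set $T^i=T^{\rm base}$ for all $i$ with $\eta_i^{-2}>m$. For the remaining $i$, in decreasing order, set
$$T^i=\frac{W^iT^{i+1}+\sum_jW^{ij}T^{ij}}{W^i+\sum_jW^{ij}},$$
where the sums run over the awake trackers.
2. Play the smallest $x_m$ with $T^0(x_m)=x_m$, and observe $g_m$.
3. Set $o_m^i=T^i(x_m)$ and $q_m^{ij}=T^{ij}(x_m)$.
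4. For all $i$ and all awake $(i,j)$, update
$$W^i\leftarrow W^i\big(1+\eta_ig_m(o_m^i-o_m^{i+1})+3\eta_i^2|o_m^i-o_m^{i+1}|\big),$$
$$W^{ij}\leftarrow W^{ij}\big(1+\eta_ig_m(o_m^i-q_m^{ij})-3\eta_i^2|o_m^i-q_m^{ij}|\big).$$
5. Update the lifted base learner and the awake trackers.

The fixed point exists by the intermediate value theorem. In round $m$ there are $O(\log^2m)$ awake trackers, and their states are constant between consecutive past decisions. A round therefore takes $O(m\log^2m)$ operations.

### B. Regret Analysis

The first result is deterministic and makes no assumption on the feedback.

**Theorem 1.** *For all $g_m\in[-1,1]$, all closed intervals $I_m\subseteq[0,1]$, all $M$, and every pair $(\eta,Q)=(\eta_i,Q_j)$, Algorithm 1 satisfies*
$$\sum_{m=1}^Mg_m(x_m-u_m)\le7\eta V+\frac1\eta\Big[9Q+\Big(10+8\ln\Big(1+\frac{\eta^2M}Q\Big)\Big)P_M\Big]\tag{6}$$
*and*
$$\sum_{m=1}^Mg_m(x_m-u_m)\le\Big(\frac54+6P_M\Big)\sqrt M.\tag{7}$$

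### C. Using Estimated Derivative Signs

By (2), the left side of (6) has expectation at least $\mathbb E[V]/H$. This absorbs the term $7\eta V$ when $\eta$ is a small multiple of $1/H$, and gives our main result.

**Theorem 2.** *Under Assumption 1, if $\mathbb E[P_M]\le P$, Algorithm 1 satisfies*
$$\mathbb E[R(M)]\le G\min\Big\{BM,\ \ 370H^2\big(B+3P\ell(P)\big),\ \ H\sqrt M\Big(\frac54B+6P\Big)\Big\}.$$
*If Assumption 1 holds in history form, then for each $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $M$,*
$$R(M)\le GH^2\Big[1480\big(B+3P_M\ell(P_M)\big)+6B\ln\frac1\delta\Big].$$

*Remark:* Under the hypotheses of [1], the expected regret is at most $GB\min\{370H^2,\frac54H\sqrt M\}$. This is bounded in $M$ and always smaller than (1). For moving minimizers, put $\rho=BM/(H^2(B+P))$. The bound obtained from [3] has order $GH^2(B+P)\sqrt\rho$, and Theorem 2 replaces $\sqrt\rho$ by at most $\ln(e+\rho)$.

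### D. Extension to Vector Decisions

One may want a separate sparsity for each client or layer. Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with its diameter $B$ rescaled to 1, and let $|\cdot|$ be the Euclidean norm. Suppose that $\tau_m$ has a unique minimizer $u_m$, and put $P_M=\sum_{m<M}|u_{m+1}-u_m|$. The feedback is a vector with $|g_m|\le1$ that satisfies (2), with products read as inner products.

We run Algorithm 1 with constant maps. The base map outputs the iterate of projected gradient descent on the vectors $g_m$, with step size $1/\sqrt{2m}$.

Each tracker keeps a center $c_n\in\mathcal K$ and one detector (3), where $\Pi_n$ now projects onto the ball of radius $\Lambda_n$. In its $n$-th awake round, it outputs $q_n=\Pi_{\mathcal K}(c_n+w_n)$. Let $\nu_n$ be the unit vector along $c_n+w_n-q_n$, or zero if that vector vanishes. The tracker computes
$$\tilde g_n=g_n+\max\{0,-\langle g_n,\nu_n\rangle\}\nu_n,\qquad c_{n+1}=c_n+\frac{4\eta^2}{\Lambda_n}(x_n-c_n),$$
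and gives its detector the gain $-\tilde g_n$.

**Theorem 3.** *If $\mathbb E[P_M]\le P$, this algorithm satisfies $\mathbb E[R(M)]=O\big(GH^2(B+P\ell(P))\big)$, with an absolute constant.*

This version uses only $O(\log^2m)$ vector operations and projections in round $m$.

## V. Optimality Results

### A. Matching Lower Bound

In this section the learner sees only the signs, but it may be randomized and may know $M$, $H$ and $P$.

**Theorem 4.** *Let $M\ge1$, $H>1$ and $P\ge0$. Consider costs $\tau_m(k)=G|k-k_m^*|$ and feedback in $\{-1,1\}$ with conditional mean $\operatorname{sign}(k_m-k_m^*)/H$. For every learner, some deterministic sequence $(k_m^*)$ of path length at most $P$ gives*
$$\mathbb E[R(M)]\ge\frac{1-H^{-2}}{2304}\,G\min\big\{BM,\ H^2(B+P\ell(P))\big\}.$$

*Remark:* It matters that $P_M$ measures the motion of the whole interval $I_m$. Let $M\ge\max\{2,H^2\}$ and take a fixed $k^*$. Independently in each round, with probability $1-H/\sqrt M$, replace the cost by a constant and the feedback by a fair coin. All costs still share the minimizer $k^*$. However, the learner now faces reliability $1/\sqrt M$ and pays a fraction $H/\sqrt M$ of the loss, so Theorem 4 gives regret $\Omega(GHB\sqrt M)$.

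### B. Exact Leading Constant

Let $R^*(M,P)$ be the minimax expected regret over problems that have unique minimizers, have $P_M\le P$, and satisfy Assumption 1 in history form.

**Theorem 5.** *Fix $G$, $B$ and $H>1$, and let $\theta:=\ln\frac{H+1}{H-1}$. If $M\to\infty$, $P/M\to0$, and $P$ stays bounded away from zero, then*
$$R^*(M,P)=(1+o(1))\,\frac{GHP}{\theta}\ln\frac{BM}P.$$

The upper bound comes from the following tuned procedure, in which $n$ is a large integer and $F:=e^{\theta n}/n^3$.

**Algorithm 2: Tracking with known $H$, $M$ and $P$**

Start with $c=1/2$ and $\sigma=1$, and repeat the following phase.

1. *Test.* Set $z=0$. For at most $n^2$ rounds, query $c+\sigma$ if $z\ge0$ and $c-\sigma$ otherwise, and subtract the feedback from $z$. If $|z|$ reaches $n$, raise an *alarm*: set $\sigma\leftarrow F\sigma$ and end the phase.
2. *Refine.* If there was no alarm, query each of the 65 points $c+j\sigma/16$, $|j|\le32$, for $n^2$ rounds. Move $c$ to the leftmost point whose feedback sum is positive, if there is one, and project it onto $[0,1]$. Set $\sigma\leftarrow\max\{\sigma/2,P/M\}$.

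For a query outside $[0,1]$, the procedure plays the nearest endpoint and substitutes the correct sign at the query, which is known.

## VI. Conclusion

We have removed the fixed-minimizer assumption from the regret bound of [1] and found the optimal rate, which one algorithm attains without tuning. Each unit of movement costs order $GH^2$ times a logarithm, and we have identified the asymptotic constant.

Our results concern the online learning problem, and we have not tested the algorithms in an FL system. The constants in Theorem 2 are not optimized, and Theorem 4 does not match it uniformly as $H\to1$. We leave open whether the constant in Theorem 5 can be attained without knowing $H$.

## Appendix

### A. Proof of Theorem 1

Lemmas 1 and 4 also hold in the setting of Section IV-D, with products read as inner products. In that case Lemma 1 allows $f_n$ and $v_n$ in the unit ball.

**Lemma 1.** *For all $v_1,\dots,v_N\in[0,1]$, the detector satisfies*
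$$\sum_{n=1}^Nf_n(v_n-w_n)\le\eta\sum_{n=1}^N\big(7|v_n|-4|w_n|\big)+\frac2\eta\Big(Q+\sum_{n<N}\Lambda_n|v_{n+1}-v_n|\Big).$$

*Proof.* Set $v_{N+1}=v_N$, and define
$$\Phi_n(z):=\frac{\cosh|z|-1}{\sinh\Lambda_n},\qquad \Psi_n:=\Phi_n(z_n)+\Lambda_{n-1}|v_n|-z_nv_n.$$
Then $\nabla\Phi_n(z_n)=w_n$ and $\Psi_1\le1$. Since $|z_n|\le\Lambda_{n-1}$, we also have $\Psi_n\ge0$.

Let $h=\eta f_n-5\eta^2\hat z_n$, so that $|h|\le\frac{21}{16}\eta$ and $\frac12|h|^2e^{|h|}\le\eta^2$. The Hessian of $\cosh|z|$ has norm at most $\cosh|z|$. Also $\cosh(s+t)\le e^t(\sinh s+1)$ for $s,t\ge0$. Taylor's theorem therefore gives
$$\Phi_n(z_n+h)\le\Phi_n(z_n)+hw_n+\eta^2\Big(|w_n|+\frac1{\sinh\Lambda_n}\Big).$$
By the definition of $h$,
$$h(w_n-v_n)\le-\eta f_n(v_n-w_n)+5\eta^2(|v_n|-|w_n|).$$

The projection $\Pi_n$ does not increase $\Phi_n(z)-zv_n$. Indeed, beyond radius $\Lambda_n$ the radial derivative of this function is at least $1-|v_n|\ge0$. In the scalar case, the function is also nonnegative for $z<0$ and vanishes at $0$.

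Finally, $\Phi_{n+1}\le\Phi_n$ and $\Lambda_n-\Lambda_{n-1}\le2\eta^2$. Replacing $v_n$ by $v_{n+1}$ costs at most $2\Lambda_n|v_{n+1}-v_n|$. Together,
$$\Psi_{n+1}-\Psi_n\le-\eta f_n(v_n-w_n)+\eta^2(7|v_n|-4|w_n|)+\frac{\eta^2}{\sinh\Lambda_n}+2\Lambda_n|v_{n+1}-v_n|.$$
Since $\sinh(1+t)\ge e^t$ for $t\ge0$,
$$\sum_{n\ge1}\frac{\eta^2}{\sinh\Lambda_n}\le\sum_{n\ge1}\frac{\eta^2}{(1+\eta^2n/Q)^2}\le Q.$$
Sum over $n$, use $1+Q\le2Q$, and divide by $\eta$. ∎

**Lemma 2.** *For all $v_1,\dots,v_N\in[0,1]$, the base learner satisfies*
$$\sum_{n=1}^Nf_n(v_n-w_n)\le\sqrt{N/2}+\sqrt{8N}\sum_{n<N}|v_{n+1}-v_n|.$$

*Proof.* Projection does not increase the distance to $v_n$, so
$$f_n(v_n-w_n)\le\frac{\alpha_n}2\big[(w_n-v_n)^2-(w_n'-v_n)^2\big]+\frac1{2\alpha_n}.$$
By (4) and convexity of the square,
$$\alpha_{n+1}(w_{n+1}-v_{n+1})^2\le\alpha_n(w_n'-v_n)^2+2\alpha_n|v_{n+1}-v_n|+\frac{\alpha_{n+1}-\alpha_n}4.$$
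The sum telescopes to at most $\alpha_N/8+\sum_n1/(2\alpha_n)+\alpha_N\sum_n|v_{n+1}-v_n|$. Each of the first two terms is at most $\sqrt{N/8}$. ∎

**Lemma 3.** *Let $q_m$ be the value of a lifted map at $x_m$. For the base learner,*
$$\sum_{m\le M}g_m(q_m-u_m)\le(1+6P_M)\sqrt M.\tag{8}$$
*For a tracker, with sums over its awake rounds up to $M$,*
$$\sum_mg_m(q_m-u_m)\le7\eta V-4\eta\sum_m|x_m-q_m|+\frac4\eta(Q+\Lambda_MP_M).\tag{9}$$

*Proof.* Let $v_m^+(y)=\mathbf 1[y>b_m]$ and $v_m^-(y)=\mathbf 1[y<a_m]$. The integrals $\int_0^{x_m}v_m^+$ and $\int_{x_m}^1v_m^-$ have difference $x_m-u_m$ and sum $|x_m-u_m|$. Hence (5) gives
$$g_m(q_m-u_m)=\int_0^{x_m}g_m(v_m^+-w_m^+)\,dy+\int_{x_m}^1(-g_m)(v_m^--w_m^-)\,dy.$$
These integrals run exactly over the copies updated in round $m$. We may therefore sum over $m$, apply Lemma 1 or 2 to each copy on its own subsequence of rounds, and integrate over $y$.

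Passing to a subsequence does not increase variation, and
$$\int_0^1\sum_{m<M}\big(|v^+_{m+1}-v^+_m|+|v^-_{m+1}-v^-_m|\big)dy=\sum_{m<M}\big(|b_{m+1}-b_m|+|a_{m+1}-a_m|\big)\le2P_M.$$

For (8), the two copies at $y$ receive $N^++N^-\le M$ updates. Thus $\sqrt{N^+/2}+\sqrt{N^-/2}\le\sqrt M$, and $2\sqrt8<6$ gives the claim. For (9), use $\int_0^{x_m}w_m^++\int_{x_m}^1w_m^-\ge|x_m-q_m|$. ∎

**Lemma 4.** *For all $i$ and $j$,*
$$\sum_{m\le M}g_m(o_m^i-o_m^{i+1})\le\frac1{8\eta_i}-2\eta_i\sum_{m\le M}|o_m^i-o_m^{i+1}|,\tag{10}$$
*and, with sums over the awake rounds of tracker $(i,j)$ up to $M$,*
$$\sum_mg_m(o_m^i-q_m^{ij})\le\frac{3Q_j}{\eta_i}+4\eta_i\sum_m|o_m^i-q_m^{ij}|.\tag{11}$$

*Proof.* Step 1 of Algorithm 1 gives
$$W^i(o_m^i-o_m^{i+1})+\sum_jW^{ij}(o_m^i-q_m^{ij})=0.$$
So the terms containing $g_m$ cancel in the change of the total weight at level $i$. The same identity gives $W^i|o_m^i-o_m^{i+1}|\le\sum_jW^{ij}|o_m^i-q_m^{ij}|$. The total weight, including trackers not yet awake, therefore never exceeds its initial value $9/8$.

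Each update multiplies a weight by $1+\xi$ with $|\xi|\le\frac{19}{16}\eta_ir$, where $r\le1$ is the distance in that update. The weights stay positive, and
$$\ln(1+\xi)\ge\xi-\frac{\xi^2}{2(1-|\xi|)}\ge\xi-\eta_i^2r.$$
The sum of these logarithms is at most $\ln(9/8)\le1/8$ for $W^i$. It is at most $\ln(18Q_j)\le3Q_j$ for $W^{ij}$. Rearranging gives both claims. ∎

*Proof of Theorem 1.* The fixed point condition says that $o_m^0=x_m$. Sum (10) over the levels with $\eta_i^{-2}\le M$. The constants add up to at most $\sqrt M/4$, and adding (8) proves (7).

For (6), fix $(i,j)$. Let $m_0=\max\{\eta^{-2},Q\}$ and $q_m=q_m^{ij}$. With all sums restricted to $m\le M$, split the left side of (6) as
$$\sum_mg_m(x_m-o_m^i)+\sum_{m<m_0}g_m(o_m^i-u_m)+\sum_{m\ge m_0}g_m(o_m^i-q_m)+\sum_{m\ge m_0}g_m(q_m-u_m).\tag{12}$$

For the first sum, add (10) over the levels $l<i$. Since $\eta_l\ge2\eta$ and $\sum_{l<i}1/\eta_l\le1/\eta$, the triangle inequality bounds it by
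$$\frac1{8\eta}-4\eta\sum_m|x_m-o_m^i|.$$

The second sum is at most $(Q+6P_M)/\eta$. If $m_0=\eta^{-2}$, this follows from (8), because $T^i=T^{\rm base}$ before round $m_0$. Otherwise the sum has fewer than $Q$ terms, each at most 1.

By (11), the third sum is at most
$$\frac{3Q}\eta+4\eta\sum_{m\ge m_0}\big(|x_m-o_m^i|+|x_m-q_m|\big).$$

The fourth sum is bounded by (9). The negative terms in the first and fourth bounds cancel the distances in the third. What remains is at most $7\eta V+[9Q+(6+4\Lambda_M)P_M]/\eta$, which is (6). ∎

### B. Proof of Theorem 2

The first bound follows from $V\le M$, and the third from (2) and (7).

For the second, choose grid values $\eta\in(\frac1{32H},\frac1{16H}]$ and $Q\in(\frac{1+P}2,1+P]$. Then $\ln(1+\eta^2M/Q)\le\ell(P)$ and $\ell(P)\ge1$. The bracket in (6) thus has expectation at most $9(1+3P\ell(P))$. By (2),
$$\eta\Big(\frac1H-7\eta\Big)\mathbb E[V]\le9\big(1+3P\ell(P)\big).$$
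The coefficient on the left is concave in $\eta$. At the endpoints of the chosen range it equals $\frac{25}{1024H^2}$ and $\frac9{256H^2}$, so it is at least $\frac1{41H^2}$. This proves the second bound.

For the last claim, let $\xi_m=g_m(x_m-u_m)$ and $r_m=|x_m-u_m|$, so that $|\xi_m|\le r_m\le1$. Hoeffding's lemma and (2) give
$$\mathbb E[e^{-\xi_m/H}\mid\mathcal F_m]\le e^{-r_m/H^2+r_m^2/(2H^2)}\le e^{-r_m/(2H^2)}.$$
Hence $\exp\sum_{m\le M}\big(\frac{r_m}{2H^2}-\frac{\xi_m}H\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{m\le M}\xi_m\ge\frac V{2H}-H\ln\frac1\delta\quad\text{for all }M.$$
Inequality (6) holds for all grid values at once, so we may choose them as above with $2H$ and $P_M$ in place of $H$ and $P$. This yields
$$V\le164H^2\Big[9\big(1+3P_M\ell(P_M)\big)+\frac1{32}\ln\frac1\delta\Big],$$
which implies the claim. ∎

### C. Proof of Theorem 3

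We first find a replacement for (9). Index a tracker's awake rounds by $n\le N$, and set $u_{N+1}=u_N$. Let $v_n=u_n-c_n$, $r_n=|x_n-u_n|$ and $U=\sum_{n\le N}|v_n|$.

We have $|\tilde g_n|\le1$, $\langle\tilde g_n,\nu_n\rangle\ge0$ and $\langle\nu_n,q_n-u_n\rangle\ge0$. Therefore
$$\langle g_n,q_n-u_n\rangle\le\langle\tilde g_n,q_n-u_n\rangle\le\langle\tilde g_n,w_n-v_n\rangle.$$
The update of the center and $\Lambda_n\le\Lambda_{n-1}+2\eta^2$ give
$$\Lambda_n|v_{n+1}|\le\Lambda_{n-1}|v_n|-2\eta^2|v_n|+4\eta^2r_n+\Lambda_M|u_{n+1}-u_n|.$$
Summing, $2\eta^2U\le1+4\eta^2V+\Lambda_MP_M$. We also have
$$\Lambda_n|v_{n+1}-v_n|\le\Lambda_M|u_{n+1}-u_n|+4\eta^2(r_n+|v_n|),\qquad |x_n-q_n|\le r_n+|v_n|+|w_n|.$$
Substituting these into Lemma 1,
$$\begin{aligned}\sum_n\langle g_n,q_n-u_n\rangle+4\eta\sum_n|x_n-q_n|&\le19\eta U+12\eta V+\frac2\eta(Q+\Lambda_MP_M)\\&\le50\eta V+\frac{12}\eta(Q+\Lambda_MP_M).\end{aligned}$$

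Next we replace (8). The gradient descent iterates $y_m$, with steps $\delta_m=1/\sqrt{2m}$, satisfy
$$\langle g_m,y_m-u_m\rangle\le\frac{|y_m-u_m|^2-|y_{m+1}-u_m|^2}{2\delta_m}+\frac{\delta_m}2.$$
Replacing $u_m$ by $u_{m+1}$ changes a squared distance by at most $2|u_{m+1}-u_m|$. The sum is thus at most $(\frac12+P_M)/\delta_M+\frac12\sum_m\delta_m\le(1+P_M)\sqrt{2M}$.

With these two replacements, the decomposition (12) gives
$$\sum_m\langle g_m,x_m-u_m\rangle\le50\eta V+\frac{17}\eta(Q+\Lambda_MP_M).$$
Choose grid values $\eta\in(\frac1{200H},\frac1{100H}]$ and $Q\in(\frac{1+P}2,1+P]$. Then (2) gives $\mathbb E[V]\le6800H^2(Q+\Lambda_MP)=O(H^2(1+P\ell(P)))$. ∎

### D. Proof of Theorem 4

Take $G=B=1$ and put $A=H^2-1$.

**Lemma 5.** *Consider $N$ consecutive windows of $L$ rounds each, where $e^{4(L-1)/A}\le3N$, and let $\Delta\in(0,1]$. With probability $1/2$, the minimizer is always $0$. Otherwise it equals $\Delta$ in one uniformly chosen window and $0$ in the others. Then every learner has expected loss at least $\Delta L/32$ in these windows.*

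*Proof.* Let $\mathbb P_0$ be the law in the first case, and $\mathbb P_j$ the law when window $j$ is chosen. Let $E_j$ be the event that at least half of the decisions in window $j$ are at least $\Delta/2$. That window costs at least $\Delta L/4$ on $E_j$ under $\mathbb P_0$, and on the complement of $E_j$ under $\mathbb P_j$.

For two signs with means $\mu,\mu_0\in[-1/H,1/H]$, the likelihood ratio has second moment
$$1+\frac{(\mu-\mu_0)^2}{1-\mu_0^2}\le1+\frac4A$$
under $\mu_0$. The laws $\mathbb P_0$ and $\mathbb P_j$ agree before window $j$, and $E_j$ is determined after $L-1$ of its signs. Cauchy–Schwarz therefore gives $\mathbb P_j(E_j)\le\sqrt{3N\mathbb P_0(E_j)}$.

With $q=\sum_j\mathbb P_0(E_j)$, it follows that $N^{-1}\sum_j\mathbb P_j(E_j)\le\sqrt{3q}$. The expected loss is at least $\frac{\Delta L}8(q+1-\sqrt{3q})\ge\frac{\Delta L}{32}$. ∎

*Proof of Theorem 4.* Let $\bar R$ be the learner's largest expected regret over the finitely many sequences used below.

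*A fixed minimizer.* Apply Lemma 5 with $N=1$, $\Delta=1$ and $L=\lceil\min\{M,A/4\}\rceil$, and keep the minimizer in place after the window. This gives
$$\bar R\ge X/128,\qquad X:=\min\{M,A\}.$$

*One block.* Let $\psi(t)=\min\{t,A\ln(e+t/A)\}$, which is increasing and concave. For a block of $n$ rounds, put
$$r=n/A,\qquad\lambda=\min\{n,\tfrac A8\ln(e+r)\},\qquad L=\lceil\lambda\rceil,\qquad N=\lfloor n/L\rfloor.$$
Then $e^{4(L-1)/A}\le\sqrt{e+r}$. The condition of Lemma 5 is immediate if $L=1$ or $r\le6$. Otherwise $N\ge n/(4\lambda)$, and
$$3N\ge\frac{6r}{\ln(e+r)}\ge\frac{6r}{\sqrt{e+r}}\ge\sqrt{e+r}.$$
So the block costs at least $\Delta\psi(n)/256$ and uses path length at most $2\Delta$.

*Many blocks.* We may assume $P\le M$, since the minimum in the theorem already equals $M$ at $P=M$. For $P>0$, use $S=\lceil P\rceil$ independent blocks with $\Delta=P/(2S)$ and $n=\lfloor M/S\rfloor\ge\frac M{2(1+P)}$. The bound for one block holds conditionally on the earlier blocks. Hence
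$$\bar R\ge\frac Y{1024},\qquad Y:=P\psi\Big(\frac M{1+P}\Big)=\min\Big\{\frac{PM}{1+P},\,AP\ell_A\Big\},$$
where $\ell_A:=\ln\big(e+\frac M{A(1+P)}\big)\ge\ell(P)$. This bound is trivial for $P=0$.

*Combining the bounds.* We claim that $\min\{M,A(1+P\ell_A)\}\le2X+2Y$. This is clear if $X=M$ or $Y=AP\ell_A$. Otherwise $X=A$ and $Y=PM/(1+P)$. If $P\ge1$, then $M\le2Y$. If $P<1$, then $\ln(e+t)\le1+t$ gives $A(1+P\ell_A)\le2A+Y$.

Since $2X+2Y\le2304\bar R$ and $A=(1-H^{-2})H^2$, the theorem follows. ∎

### E. Proof of Theorem 5

Take $G=B=1$ and fix $\varepsilon\in(0,1)$.

*1) Lower bound:* Use the costs and feedback of Theorem 4. Take $S=\lceil P\rceil$ blocks of $n_0=\lfloor M/S\rfloor$ rounds, and let $\Delta=P/S$. Note that $\ln n_0\sim\ln(M/P)\to\infty$. Each block contains $N=\lfloor n_0/L\rfloor$ windows of length $L=\lfloor(1-\varepsilon)(H/\theta)\ln n_0\rfloor$.

Independently in each block, the minimizer switches once between $0$ and $\Delta$, at the start of a uniformly chosen window. We treat a switch from $0$ to $\Delta$, conditionally on the earlier blocks. The other direction is symmetric.

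Let $\mathbb P_j$ be the law when the switch is at window $j$, and $\mathbb P_0$ the law with no switch. Let $E_j$ be the event that some decision in window $j$ is at least $\varepsilon\Delta$.

Under $\mathbb P_j$, each sign in window $j$ changes the log-likelihood ratio by at most $\theta$ in absolute value. The conditional mean of this change is at most $\theta/H$, the Kullback–Leibler divergence between signs of means $1/H$ and $-1/H$. By Azuma's inequality, the log-likelihood ratio at the end of the window exceeds $(1-\varepsilon/2)\ln n_0$ with probability $o(1)$. Thus, uniformly in $j$,
$$\mathbb P_j(E_j)\le n_0^{1-\varepsilon/2}\,\mathbb P_0(E_j)+o(1).$$

Let $J=\lfloor(1-\varepsilon)N\rfloor$ and $q=\sum_{j\le J}\mathbb P_0(E_j)$. Each window $j\le J$ precedes the switch with probability at least $\varepsilon$, so the block costs at least $\varepsilon^2\Delta q$. If $q\ge L/\varepsilon^2$, this is at least $\Delta L$.

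Otherwise, the average of $\mathbb P_j(E_j)$ over $j\le J$ is at most $n_0^{1-\varepsilon/2}L/(\varepsilon^2J)+o(1)=o(1)$. The window of the switch then costs at least $(1-\varepsilon)^2(1-o(1))\Delta L$ in expectation. Summing over the blocks,
$$R^*(M,P)\ge(1-\varepsilon)^3(1-o(1))\frac{HP}\theta\ln\frac MP.$$

*2) Upper bound:* Let $\lambda=(1+\varepsilon)H/\theta$. Until the last paragraph, asymptotic notation refers to $n\to\infty$ with $H$ and $\varepsilon$ fixed. Constants $C_n$ depend only on $n$, $H$ and $\varepsilon$. Define
$$\Psi(r,\sigma):=\lambda r\ln_+(r/\sigma)+n^3\sigma+n^4F(r-\sigma/2)_+,$$
where the subscript $+$ denotes the positive part.

Consider one phase of Algorithm 2, conditionally on $\mathcal F_m$ at its first round. Let $u$ be the minimizer in that round, $r=|u-c|$ and $\rho=r+\sigma$. Let $p$ be the distance traveled by the minimizer up to the first round of the next phase. With $(c',\sigma')$ the new state, put
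$$X:=(\text{sum of }|x_m-u_m|\text{ over the phase})+\Psi(|u-c'|,\sigma')-\Psi(r,\sigma).$$
We show that, for large $n$,
$$\mathbb E[X]\le C_n\mathbb E[p]+n^3P/M.\tag{13}$$

*Reduction to small movement.* A phase has at most $66n^2$ rounds, $|c'-c|\le2\sigma$, and $\sigma/2\le\sigma'\le F\sigma$. Using $1+\ln t\le t$, the first term of $\Psi$ changes by $O(\rho\ln F)$. Hence $|X|=O(n^4F)(\rho+p)$ always.

Modify the phase as follows. Just before the total movement would exceed $\rho/64$, freeze the minimizer and return exact signs from then on. Assumption 1 still holds. The modification has an effect only when $p>\rho/64$, so it changes $\mathbb E[X]$ by at most $C_n\mathbb E[p]$.

We may therefore assume $p\le\rho/64$. Every round then costs at most $3\rho$. Events of probability $e^{-\Omega(n^2)}$ contribute $o(\rho)$ to $\mathbb E[X]$, because $F\le e^{\theta n}$.

*Effect of a refinement when $r\le3\sigma/2$.* The minimizer stays within $\sigma/25$ of $u$. By Azuma's inequality, except with probability $e^{-\Omega(n^2)}$, all grid points farther from $u$ have feedback sums of the correct sign. Then $|c'-u|\le\sigma/25+\sigma/16\le\sigma'/2$, so the new potential is $n^3\sigma'$. The phase costs $O(n^2\sigma)$, and thus
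$$X\le-n^3\sigma/4+n^3P/M.\tag{14}$$

*Effect of an alarm when $r>3\sigma/4$.* Let $\mu=\min\{r,F\sigma\}$. The third term of $\Psi$ falls by at least $n^4F\mu/3$, while the second rises by at most $n^3F\sigma$. Together they fall by at least $n^4F\mu/4$. The first term does not rise, and it falls by $\lambda r\ln F$ if $r>F\sigma$.

If the test lasts $t\le n^2$ rounds, it costs at most $t(r+\sigma+p)$. Therefore
$$X\le-r\ \text{ if }r\le F\sigma,\qquad X\le(t-\lambda\ln F)r+n^2p\ \text{ if }r>F\sigma.\tag{15}$$

We now check (13) in three cases.

*Case $r\le3\sigma/4$.* The minimizer stays strictly between $c-\sigma$ and $c+\sigma$. Convexity gives $e^{-\theta g}\le\cosh\theta-g\sinh\theta$ on $[-1,1]$, and $\cosh\theta-H^{-1}\sinh\theta=1$. So $e^{\theta|z|}$ does not increase in conditional expectation when $z\ne0$. It increases by at most $e^\theta$ when $z=0$.

An alarm thus has probability at most $(1+n^2e^\theta)e^{-\theta n}=O(1/(nF))$. On an alarm, $X\le O(n^3F\sigma)$, so alarms contribute at most $O(n^2\sigma)$ to $\mathbb E[X]$. The negative term in (14) dominates this.

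*Case $3\sigma/4<r\le3\sigma/2$.* By (14) and (15), $X\le-r+n^3P/M$ outside an event of probability $e^{-\Omega(n^2)}$. The term $-r$ absorbs the contribution $o(\rho)$ of that event.

*Case $r>3\sigma/2$.* The minimizer stays on one side of both test points, so $z$ drifts in one direction at rate at least $1/H$. Optional stopping gives $\mathbb E[t]\le Hn$. By Azuma's inequality, an alarm occurs except with probability $e^{-\Omega(n^2)}$. For large $n$ we have $\lambda\ln F\ge Hn+1$, so (15) gives $\mathbb E[X]\le-r+o(\rho)+n^2\mathbb E[p]\le n^2\mathbb E[p]$.

This proves (13). Now fix such an $n$. Since $\sigma\ge P/M$, the function $\Psi(\cdot,\sigma)$ is Lipschitz on $[0,1]$ with constant $\lambda\ln(M/P)+C_n$. Updating $u$ between phases therefore costs at most $p$ times this constant.

Complete the last phase with a frozen minimizer and exact signs. There are at most $M$ phases, the initial potential is $n^3$, and $\Psi\ge0$. Summing (13) gives
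$$\mathbb E[V]\le\lambda P\ln(M/P)+C_n(1+P).$$
As $M\to\infty$, the last term is $o(P\ln(M/P))$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎
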